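\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{conjecture}[theorem]{Conjecture}
\newcommand{\question}[1]{\par\medskip\noindent\textbf{Question.} \textit{#1}\par\medskip}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\off}{off}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Mix}{\mathcal{M}_{r,k}}
\newcommand{\tO}{\widetilde{O}}
\let\eps\varepsilon

\title{Learning Mixtures of Sparse Quantum States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many copies are needed to learn a mixture of $r$ pure states, each $k$-sparse, when the components need not share a support. The best previous polynomial time algorithm uses $\tO(r^2k/\eps^2)$ copies to reach trace distance $\eps$. We give one that uses $\tO(rk\min\{k,\sqrt r/\eps\}/\eps^2)$ copies. Under the planted clique conjecture, its quadratic dependence on $k$ is optimal for $k=r^\beta$ with any $0<\beta\le1/2$, whatever measurements are allowed. With unlimited time, the answer is $\widetilde\Theta(rk/\eps^2)$. In terms of the total number $s=rk$ of amplitudes, the worst-case number of copies scales as $s$ with unlimited time, as $s^{4/3}$ in polynomial time (under the conjecture), and as $s^2$ with single-copy measurements.
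\end{abstract}

\section{Introduction}
A pure state is \emph{$k$-sparse} if it has at most $k$ nonzero amplitudes in the computational basis. Sen \cite{Sen} showed that such a state can be learned from a nearly optimal number of copies in nearly optimal time. He extended the copy bound to mixed states whose components all lie on one set of $k$ basis states. A source which emits sparse states, however, has no reason to use the same support each time. We therefore consider the class $\Mix$ of $n$-qubit states
\[
\rho=\sum_{j=1}^r w_j\ket{\psi_j}\!\bra{\psi_j},\qquad\text{each $\ket{\psi_j}$ is $k$-sparse.}
\]
The weights, supports and amplitudes are unknown. The supports may overlap arbitrarily, and the components need not be orthogonal. The case $r=1$ gives sparse pure states, and $k=1$ gives sparse classical distributions. At both extremes, about $rk$ copies suffice in polynomial time. Does this remain true in between?

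An algorithm \emph{learns to error $\eps$} if, with probability at least $2/3$, it lists the nonzero entries of a state $\hat\rho$ with $\frac12\|\hat\rho-\rho\|_1\le\eps$. The output need not lie in $\Mix$. The algorithm is \emph{efficient} if it runs in time $\poly(n,r,k,1/\eps)$. We take $\eps\le1/2$, and $\tO$ hides logarithmic factors in the sparsity parameters and $1/\eps$. Our first result is an algorithm.

\begin{theorem}\label{thm:alg}
There is an efficient algorithm (Algorithm~\ref{alg:mix}) that learns $\Mix$ to error $\eps$ from
\[
\tO\Big(\frac{rk}{\eps^2}\,\min\Big\{k,\frac{\sqrt r}{\eps}\Big\}\Big)\ \le\ \tO\Big(\frac{(rk)^{4/3}}{\eps^{8/3}}\Big)
\]
copies.
\end{theorem}

Our second result shows that the extra factor of $k$ is a real computational cost. It assumes only the search version of the planted clique conjecture, for quantum algorithms.

\begin{conjecture}[Planted clique]\label{conj:pc}
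Fix $0<\gamma<1/2$. In the random graph $G(d,1/2)$, plant a clique on a uniformly random set $K$ of $\lceil d^{1/2-\gamma}\rceil$ vertices. No polynomial time quantum algorithm finds $K$ with probability $1-o(1)$.
\end{conjecture}

\begin{theorem}\label{thm:hard}
Assume Conjecture~\ref{conj:pc}. Fix $0<\beta\le1/2$ and $c,C>0$, and let $k=\lceil r^\beta\rceil$. No efficient algorithm learns $\Mix$ to error $\eps$, for all $r,n,\eps$, from $O(rk^{2-c}(n/\eps)^C)$ copies.
\end{theorem}

Take $\beta=1/2$. Under the conjecture, the two theorems show that \emph{the optimal exponent $a$ for efficient learning from $(rk)^{a}\poly(n/\eps)$ copies is exactly $4/3$}. To place this exponent, we also determine the copy complexity when time is unlimited.

\begin{theorem}\label{thm:stat}
With unlimited time, $\Mix$ can be learned to error $\eps$ from $O(rk\log(rk/\eps)/\eps^2)$ copies. Single-copy measurements can learn it from $O(r^2k\log(rk/\eps)/\eps^2)$ copies.

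Conversely, let $k\ge2$ and $2^n\ge\max\{r,k\}$, and let $\eps$ be below an absolute constant. Then $\Omega(rk/\eps^2)$ copies are necessary. If also $k\le r$, then adaptive single-copy measurements require $\Omega(r^2k/\eps^2)$ copies.
\end{theorem}

Thus for $k\le\sqrt r$ there are three different answers: $rk$ copies with no restriction, $rk^2$ with bounded time, and $r^2k$ with no joint measurements.

\subsection{Prior Work}
A state in $\Mix$ has rank at most $r$ and lies on at most $rk$ basis states. Sen's mixed state algorithm \cite{Sen} therefore learns it efficiently from $\tO(r^2k/\eps^2)$ copies, which is the best efficient bound we know of. At constant $\eps$, Theorem~\ref{thm:alg} saves a factor $\max\{r/k,\sqrt r\}$, up to logarithms. A key ingredient is Li's recent polynomial time shadow tomography \cite{Li}.

With exponential time, one can obtain $\tO(rk/\eps^3)$ copies by applying the shadow tomography of \cite{COPW} to hypothesis selection over a net, as in \cite{BO}. The first bound in Theorem~\ref{thm:stat} sharpens the dependence on $\eps$. For $k\ge r$, the class contains all rank-$r$ states in dimension $k$. Lower bounds for such states are studied in \cite{SSW,CHLLS,NZ}. Our lower bounds concern $k\le r$, where that reduction loses a power of $r/k$.

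Classically, planted clique explains a similar gap between $k$ and $k^2$ in sparse PCA and related problems \cite{BR,MW,BBH}. Chen, Gong, Haferkamp and Quek \cite{CGHQ} give low-degree evidence for gaps in quantum learning under restricted measurement strategies. Theorem~\ref{thm:hard} is a reduction, and it covers every efficient measurement. Its hard states have dimension at most $r$, so the gap persists when the learner has time polynomial in the Hilbert space dimension.

\subsection{Sparse Density Matrices}
Our algorithm is easiest to see on a related class, the density matrices with at most $z$ nonzero entries in unknown positions. Lee, Jiang and Sharma \cite{LJS} learn these from $O(z^4\log z/\eps^2)$ copies with single-qubit measurements, and \cite{Sen} gives $\tO(z^2/\eps^2)$ copies with joint measurements.

\begin{theorem}\label{thm:entries}
An $n$-qubit state with at most $z$ nonzero entries can be learned to error $\eps$ from $\tO(z/\eps^2)$ copies in time $\poly(n,z,1/\eps)$.
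\end{theorem}

States in $\Mix$ have $z\le rk^2$. The case $k=2$ of Theorem~\ref{thm:stat} therefore shows that this bound is optimal up to logarithms, and that single-copy measurements need $\Omega(z^2/\eps^2)$ copies.

\subsection{Technical Overview}
\paragraph{Learning sparse matrices.} Write $p_x=\rho_{xx}$. From $m$ copies, one chosen entry $\rho_{xy}$ can be estimated to about $\sqrt{\max\{p_x,p_y\}/m}$. Shadow tomography on the state $\rho^{\otimes m}$ gives this accuracy for all entries at once. We then set the insignificant entries to zero, as in covariance thresholding \cite{BL,CaiLiu}.

\paragraph{Learning mixtures.} When $k$ is large, we also use the rank. There are few basis states of probability above $1/h$. Among the remaining ones the entry estimates are accurate, and their top $r$ eigenvectors capture nearly all the remaining mass. This confines $\rho$ to a known subspace of dimension $O(h+r)$, where we run low-rank tomography. At constant $\eps$ the two stages cost about $r^2k^2/h$ and $hr$ copies, which balance at $r^{3/2}k$.

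\paragraph{Hardness.} We hide the unknown clique among many cliques of our own, and make each clique a component of the mixture. A learner must get most components right and cannot tell which one came from the input. The difficulty is to prepare copies of this mixture, since we know the hidden component only through a noisy matrix. Using that matrix in every copy would correlate the copies. We cancel those correlations by mixing in registers taken from antisymmetric states.

\subsection{Open Questions}
\question{What is the efficient copy complexity when $k\gg\sqrt r$?}
Our bounds determine the worst case for a given product $rk$, but they do not match at each pair $(r,k)$ in this range.

\question{Does the gap persist at constant error?}
Our reduction takes $\eps$ to be an arbitrarily small inverse power of $r$. It does not exclude algorithms with superpolynomial dependence on $1/\eps$.

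\question{Can every reduced state of an $s$-sparse pure state be learned in polynomial time from $\tO(s^{4/3})\poly(1/\eps)$ copies?}
This would allow the components to have very different sparsities.

\section{The Sparse Matrix Algorithm}
By Lemma~\ref{lem:pre}, we may assume that $\rho$ acts on $\mathbb C^d$, where $d\le z$ in this section and $d\le rk$ in the next. It suffices to reach error $O(\eps)$ with probability $0.9$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $M_\pm$ for the positive and negative parts of a Hermitian matrix. Real numbers and gates are implemented to sufficient inverse polynomial precision.

\begin{algorithm}[ht]
\caption{Thresholded Entry Estimation}\label{alg:entries}
\begin{algorithmic}[1]
\State \textbf{Input:} Copies of a state $\rho$ on $\mathbb C^d$, and an integer $m\ge d$.
\State Obtain the matrix $R$ of Lemma~\ref{lem:entry}, and set $q_x=2R_{xx}+4/m$.
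\State Set $S_{xy}=R_{xy}$ if $|R_{xy}|>2\sqrt{\max\{q_x,q_y\}/m}$, and $S_{xy}=0$ otherwise.
\State \Return $S$ and $q$.
\end{algorithmic}
\end{algorithm}

We use the following result as a black box.

\begin{theorem}[{\cite[Theorem 2]{Li}}]\label{thm:li}
Consider $M\ge2$ Hermitian observables of norm at most one on $n'$ qubits, each block-encoded by a given circuit with at most $g$ gates and ancillas. Their expectations in an unknown state can all be estimated to within $\xi$, with probability $1-\delta$, from $O(\log^4M\log(M/\delta)/\xi^2)$ copies in time $\poly(n',M,g,1/\xi,\log(1/\delta))$.
\end{theorem}

\begin{lemma}[Estimating all entries]\label{lem:entry}
From $O(m\log^5(2dm))$ copies and in time $\poly(d,m)$, one can compute a Hermitian matrix $R$ such that, with probability $0.99$,
\[
|R_{xy}-\rho_{xy}|\le2\sqrt{\max\{p_x,p_y\}/m}\qquad\text{for all }x,y.
\]
\end{lemma}
\begin{proof}
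For $x\le y$, the real and imaginary parts of $\rho_{xy}$ are the expectations of
\[
\tfrac12(\ket x\!\bra y+\ket y\!\bra x)\qquad\text{and}\qquad\tfrac i2(\ket x\!\bra y-\ket y\!\bra x).
\]
The second moments of these two observables sum to at most $\max\{p_x,p_y\}$.

For each such observable $O$, let $\bar O$ be the average outcome of measuring it on $m$ copies. This average lies in the grid $\frac1{2m}\mathbb Z\cap[-1,1]$. For every grid point $t$, the event $\bar O\ge t$ is a projector on $m$ copies. It has a polynomial size block encoding: compute the event, write its complement to an ancilla, and uncompute. Apply Theorem~\ref{thm:li} to the state $\rho^{\otimes m}$ and these $O(d^2m)$ projectors, with $\xi=0.1$ and $\delta=0.01$.

Let $\hat t$ be the largest grid point whose estimated probability is at least $1/2$. Then $\Pr[\bar O\ge\hat t]$ and $\Pr[\bar O\le\hat t]$ are both at least $0.4$. Chebyshev's inequality gives $(\hat t-\Tr\rho O)^2\le2.5\Tr(\rho O^2)/m$. Use these values $\hat t$ as the real and imaginary parts of $R_{xy}$.
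\end{proof}

\begin{lemma}[Thresholding]\label{lem:thr}
With probability $0.99$, the output of Algorithm~\ref{alg:entries} has $q_x\ge0$ and $\sum_xq_x\le11$. Moreover, the error $E=S-\rho$ vanishes wherever $\rho$ does, and
\[
|E_{xy}|\le4\sqrt{\max\{q_x,q_y\}/m}.
\]
\end{lemma}
\begin{proof}
On the event of Lemma~\ref{lem:entry}, $|R_{xx}-p_x|\le2\sqrt{p_x/m}\le p_x/2+2/m$. Hence $p_x\le q_x\le3p_x+8/m$, and $\sum_xq_x\le3+8d/m\le11$. Each threshold is thus at least $|R_{xy}-\rho_{xy}|$, so $\rho_{xy}=0$ implies $S_{xy}=0$. Passing from $R$ to $S$ changes an entry by at most its threshold, which gives the last claim.
\end{proof}

\begin{theorem}[Restatement of Theorem~\ref{thm:entries}]
A state with at most $z$ nonzero entries can be learned to error $\eps$ from $\tO(z/\eps^2)$ copies in polynomial time.
\end{theorem}
\begin{proof}
Run Algorithm~\ref{alg:entries} with $m=\lceil704z/\eps^2\rceil$, and order the basis so that $q_1\ge q_2\ge\cdots$. Write $E=U+U^\dagger$, where $U$ consists of the strict upper triangle of $E$ and half its diagonal. Let $z_x$ be the number of nonzero entries in row $x$ of $\rho$. The trace norm of a matrix is at most the sum of the Euclidean norms of its rows. By Lemma~\ref{lem:thr} and Cauchy--Schwarz,
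\[
\|E\|_1\le2\sum_x4\sqrt{z_xq_x/m}\le8\sqrt{11z/m}\le\eps.
\]
Since $\rho\succeq0$, we have $\Tr S_-\le\eps$, and so $\|S_+-\rho\|_1\le2\eps$. The state $S_+/\Tr S_+$ is within trace distance $2\eps$ of $\rho$.
\end{proof}

\section{The Mixture Algorithm}
We need one more known tool. A state of rank at most $r$ in dimension $d'$ can be learned to error $\eps$, with probability $0.99$, from $O(d'r/\eps^2)$ copies in time $\poly(d',1/\eps)$ \cite{PSTW}.

\begin{algorithm}[ht]
\caption{Sparse Mixture Tomography}\label{alg:mix}
\begin{algorithmic}[1]
\State \textbf{Input:} Copies of $\rho\in\Mix$ on $\mathbb C^d$, where $d\le rk$, and the parameters $r,k,\eps$.
\State If $k\le\sqrt r/\eps$, apply Theorem~\ref{thm:entries} with $z=rk^2$ and return its output.
\State Set $h=\lceil k\sqrt r/\eps\rceil$ and $m=\lceil64r^2k^2/(h\eps^4)\rceil$. Run Algorithm~\ref{alg:entries} to get $S$ and $q$.
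\State Split the basis into $H=\{x:q_x>1/h\}$ and its complement $L$.
\State Let $P$ project onto the top $\min\{r,|L|\}$ eigenvectors of the submatrix $S_{LL}$.
\State Set $\Pi=P+\sum_{x\in H}\ket x\!\bra x$, and project fresh copies of $\rho$ onto its range.
\State \Return the result of rank-$r$ tomography on the copies that pass.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Finding a small subspace]\label{lem:sub}
With probability $0.99$, the projector $\Pi$ has rank at most $12h$, and $\Tr\Pi\rho\ge1-\eps^2$.
\end{lemma}
\begin{proof}
We have $m\ge32r^{3/2}k/\eps^3\ge d$, so Lemma~\ref{lem:thr} applies. It gives $|H|\le11h$. Also $r\le h$, because $k>\sqrt r/\eps$. This proves the rank bound.

The matrix $E_{LL}$ has at most $rk^2$ nonzero entries, each of size at most $4/\sqrt{hm}$. Hence every projector $P'$ of rank at most $r$ satisfies
\[
|\Tr P'E_{LL}|\le\sqrt r\,\|E_{LL}\|_F\le4rk/\sqrt{hm}\le\eps^2/2.
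\]
Since $\rho_{LL}$ has rank at most $r$, its range is contained in that of a projector $P_0$ with the same rank as $P$. Among projectors of this rank, $P$ maximizes $\Tr PS_{LL}$. Therefore
\[
\Tr P\rho_{LL}\ge\Tr PS_{LL}-\eps^2/2\ge\Tr P_0S_{LL}-\eps^2/2\ge\Tr\rho_{LL}-\eps^2.
\]
Adding $\Tr\rho_{HH}$ to both sides proves the lemma.
\end{proof}

\begin{theorem}[Restatement of Theorem~\ref{thm:alg}]
$\Mix$ can be learned efficiently to error $\eps$ from $\tO(rk\min\{k,\sqrt r/\eps\}/\eps^2)\le\tO((rk)^{4/3}/\eps^{8/3})$ copies.
\end{theorem}
\begin{proof}
If $k\le\sqrt r/\eps$, this is Theorem~\ref{thm:entries}. Otherwise, Lemmas~\ref{lem:sub} and~\ref{lem:pre} show that the projected state is within trace distance $\eps$ of $\rho$, and that projection costs a constant factor in copies. The projected state has rank at most $r$ in a known space of dimension at most $12h$. So the output has error at most $2\eps$, and the number of copies is
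\[
\tO(m)+O(hr/\eps^2)=\tO(r^{3/2}k/\eps^3).
\]
The diagonalization and the change of basis involve matrices of size at most $rk$, so they take polynomial time. Finally, $\min\{k,\sqrt r/\eps\}\le k^{1/3}(\sqrt r/\eps)^{2/3}$.
\end{proof}

\section{The Planted Clique Reduction}
In this section $d\to\infty$, and constants may depend on the fixed exponents. A \emph{GUE matrix} $Z$ is a $d\times d$ Hermitian matrix with density proportional to $e^{-\Tr Z^2/2}$. For a real vector $v$, let $\off(v)$ be $vv^{\mathsf T}$ with its diagonal set to zero. The reduction turns a graph into Gaussian matrices, turns these into copies of a state, and then runs the learner. The first step is standard \cite{MW,BBH}.

\begin{lemma}[From a graph to Gaussian matrices]\label{lem:gauss}
Let $R=\lceil\ln^2d\rceil$. There are a known $\mu=\Theta(1/\ln^2d)$ and a randomized polynomial time map with the following property. A graph with planted clique $K$ is sent, up to total variation $o(1)$, to $R$ independent matrices of the form $\mu\off(1_K)+Z$, with $Z$ a GUE matrix.
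\end{lemma}
\begin{proof}
Let $\mu_0=1/\ln d$, and let $\varphi$ be the standard normal density. Replace each edge by a sample from $\varphi(t-\mu_0)$. Replace each non-edge by a sample from the density proportional to $(2\varphi(t)-\varphi(t-\mu_0))_+$, using rejection sampling. The expression in parentheses is negative only for $t>\ln2/\mu_0$. So a pair outside the clique receives a standard normal, up to total variation $e^{-\Omega(\ln^2d)}$.

Divide by $\sqrt2$, and add independent Gaussian imaginary parts and diagonal entries. This gives $(\mu_0/\sqrt2)\off(1_K)+Z$. Append $R-1$ fresh GUE matrices, and combine the $R$ matrices by an orthogonal matrix whose first column is constant and positive. The results are independent and have $\mu=\mu_0/\sqrt{2R}$.
\end{proof}

For the second step it is convenient to let the number of registers be random.

\begin{definition}[Batch]
A \emph{batch} is a sequence $(\omega_N)_{N\ge0}$, where $\omega_N$ is an operator on $(\mathbb C^d)^{\otimes N}$ that commutes with permutations of the registers, with finite norm $\|\omega\|_*=\sum_N\|\omega_N\|_1$. It is \emph{physical} if every $\omega_N\succeq0$ and $\|\omega\|_*=1$. Its \emph{generating function} is $\sum_N\Tr(\omega_NX^{\otimes N})$, defined for $\|X\|\le1$.
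\end{definition}

The operators $X^{\otimes N}$ span the commutant of the permutations, so we may identify a batch with its generating function. To \emph{merge} two batches, take their tensor product and permute the registers uniformly at random. Merging multiplies generating functions, and $\|\omega\omega'\|_*\le\|\omega\|_*\|\omega'\|_*$.

Write $T=X-I$. Call $W=GG^\dagger$ a \emph{Wishart matrix of order $m$} if $G$ is $d\times m$ with independent standard complex Gaussian entries. Gaussian integration gives
\begin{equation}\label{eq:mgf}
\E e^{t\Tr ZT}=e^{t^2\Tr T^2/2},\qquad\E e^{t\Tr WT}=\det(I-tT)^{-m},
\end{equation}
where the second identity requires $\|tT\|<1$. We use three kinds of batches, which correspond to the basic specializations in the theory of Schur measures \cite{Oko}.
\begin{enumerate}
\item For Hermitian $M$, let $P_M=e^{\Tr MT}$. It has $\omega_N=e^{-\Tr M}M^{\otimes N}/N!$ and norm $e^{2\Tr M_-}$. If $M\succeq0$, it consists of a Poisson number of copies of $M/\Tr M$, with mean $\Tr M$.
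\item For $0\le t\le1$, prepare the antisymmetric state of $d$ registers, which takes polynomial time \cite{AL}. Keep each register independently with probability $t$. Since $A^{\otimes d}$ acts on this state as $\det A$, the resulting batch is $\det(I+tT)$.
\item For $0<\alpha<1/2$, let $\Psi=\det(I-\alpha T)^{-d}$. By \eqref{eq:mgf}, this is the physical batch $\E P_{\alpha W}$, with $W$ Wishart of order $d$.
\end{enumerate}

Merging with $\Psi$ turns a pointwise bound on a generating function into a trace norm bound.

\begin{lemma}[Smoothing]\label{lem:smooth}
Let $\tau=\alpha/(1+\alpha)$. Let $F(x_1,\dots,x_d)$ be symmetric and holomorphic in a neighborhood of the polydisc $|x_i|\le\tau^{-1/2}$, with $|F|\le\eta$ on that polydisc. Evaluate $F$ at the eigenvalues of $X$. Then $\Psi F$ is a batch, and $\|\Psi F\|_*\le\eta$.
\end{lemma}
\begin{proof}
The Schur polynomials $s_\lambda$ in $d$ variables are orthonormal when evaluated at the eigenvalues of a Haar random unitary. With $d_\lambda=s_\lambda(1,\dots,1)$, the Cauchy identity gives
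\[
\prod_i(1-\sqrt\tau\,u_i)^{-d}=\sum_\lambda\tau^{|\lambda|/2}d_\lambda s_\lambda(u),\qquad\sum_\lambda\tau^{|\lambda|}d_\lambda^2=(1-\tau)^{-d^2}.
\]
Expand $H(u)=F(u/\sqrt\tau)\prod_i(1-\sqrt\tau\,u_i)^{-d}$ as $\sum_\lambda c_\lambda s_\lambda(u)$. Orthonormality and $|F|\le\eta$ imply $\sum_\lambda|c_\lambda|^2\le\eta^2(1-\tau)^{-d^2}$. Since $1-\alpha(x-1)=(1-\tau x)/(1-\tau)$, we have
\[
\Psi F=(1-\tau)^{d^2}H(\sqrt\tau\,x)=(1-\tau)^{d^2}\sum_\lambda c_\lambda\tau^{|\lambda|/2}s_\lambda(x).
\]
By Schur--Weyl duality, $s_\lambda/d_\lambda$ is the generating function of the maximally mixed state on the $\lambda$-isotypic subspace. So $\|s_\lambda\|_*=d_\lambda$, and Cauchy--Schwarz gives
\[
\|\Psi F\|_*\le(1-\tau)^{d^2}\sum_\lambda|c_\lambda|\tau^{|\lambda|/2}d_\lambda\le\eta.\qedhere
\]
\end{proof}

\begin{lemma}[From a Gaussian matrix to copies]\label{lem:sim}
Fix $0<\gamma<1/2$. There are a known $\vartheta=\Theta(d^{-\gamma})$ and a polynomial time quantum algorithm with the following property. Let $\Delta$ be traceless and Hermitian, with $\|\Delta\|\le\sqrt d$. On input $Y=\Delta+Z$, the output averaged over the GUE matrix $Z$ is within trace distance $o(1)$ of
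\[
\Big(\frac{I+\vartheta\Delta/\sqrt d}{d}\Big)^{\otimes d^2},
\]
uniformly in $\Delta$.
\end{lemma}

This is in the spirit of quantum local asymptotic normality \cite{KG}, which treats fixed dimension. We need growing dimension and an efficient map, so we give a direct proof.

\begin{proof}
\emph{Parameters.} Let $\alpha=d^{-\gamma}$ and $L=\lceil4/\gamma\rceil$. The Vandermonde system
\[
\sum_{j=1}^Lu_j(-j)^q=1+\mathbf 1[q=2],\qquad q=1,\dots,L,
\]
has a rational solution. Let $D$ be a positive common denominator, and set
\[
m_j=Ddu_j\in\mathbb Z,\qquad g=\alpha\sqrt{Dd},\qquad\vartheta=\alpha\sqrt D/2.
\]
Define
\[
f(\zeta)=g^2\zeta^2/2-Dd\ln(1-\alpha\zeta)+\sum_{j=1}^Lm_j\ln(1+j\alpha\zeta).
\]
For $q\ge1$, the coefficient of $\zeta^q$ is $\frac{Dd\alpha^q}{q}\big(\mathbf 1[q=2]+1-\sum_ju_j(-j)^q\big)$, which vanishes when $q\le L$. For large $d$, the function $f$ is therefore holomorphic near the disc $|\zeta|\le3/\sqrt\alpha$, and on this disc
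\begin{equation}\label{eq:f}
|f(\zeta)|=O(d\alpha^{(L+1)/2})=o(1/d).
\end{equation}

\emph{The algorithm.} For each $j$ with $m_j<0$, sample an independent Wishart matrix $W_j$ of order $|m_j|$. Compute
\[
M=2dI+gY-\sum_{j:\,m_j<0}j\alpha W_j.
\]
Merge the physical batches $P_{M_+}$, $\Psi^D$ and $\Phi=\prod_{j:\,m_j>0}\det(I+j\alpha T)^{m_j}$, and output the first $d^2$ registers. The total number of registers can be sampled before any state is prepared. Abort unless it lies in $[d^2,3d^2]$. The running time is then polynomial.

\emph{Removing the positive part.} Write $\sum_jW_j=GG^\dagger$, where $G$ has $O(d)$ columns. For a large constant $C_0$, the set $\mathcal K=\{(Z,G):\|Z\|,\|G\|\le C_0\sqrt d\}$ has probability $1-o(1)$. Let $\delta$ be the Frobenius distance from $(Z,G)$ to $\mathcal K$. Then $\delta^2=\sum_\sigma(\sigma-C_0\sqrt d)_+^2$, where $\sigma$ runs over the singular values of $Z$ and $G$. Gaussian concentration gives $\Pr[\delta>t]\le e^{-t^2/2}$.

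For large $d$ we have $\|g\Delta\|\le d$, so $M\succeq(\frac d2I+gZ)+(\frac d2I-L\alpha GG^\dagger)$. Hence
\[
\Tr M_-\le\sum_{\sigma\text{ of }Z}(g\sigma-d/2)_++\sum_{\sigma\text{ of }G}(L\alpha\sigma^2-d/2)_+.
\]
For large $d$, each nonzero term has $\sigma\ge2C_0\sqrt d$ and is at most $O(\alpha)\sigma^2$. In the first sum, this is because $g\sigma>d/2$ implies $g\sigma\le2g^2\sigma^2/d$. Thus $\Tr M_-\le O(\alpha)\delta^2$. It follows that $M\succeq0$ on $\mathcal K$ and that $\E e^{4\Tr M_-}=O(1)$. So $A=\E P_M$ is a well-defined batch, and by Cauchy--Schwarz,
\begin{equation}\label{eq:plus}
\|A-\E P_{M_+}\|_*\le\E\big[(1+e^{2\Tr M_-})\mathbf 1_{\mathcal K^c}\big]=o(1).
\end{equation}
In particular, $\|A\|_*\le1+o(1)$.

\emph{Cancellation.} Let $P=P_{2dI+g\Delta}$. By \eqref{eq:mgf},
\[
A=P\,e^{g^2\Tr T^2/2}\prod_{j:\,m_j<0}\det(I+j\alpha T)^{m_j},\qquad\text{so}\qquad A\Psi^D\Phi=P\,e^{\Tr f(T)}.
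\]
Put $F(x)=\exp(-\sum_if(x_i-1))-1$. Then
\[
P-A\Psi^D\Phi=A\Psi^{D-1}\Phi\cdot(\Psi F).
\]
On the polydisc of Lemma~\ref{lem:smooth} we have $|x_i-1|\le3/\sqrt\alpha$, so $|F|=o(1)$ by \eqref{eq:f}. That lemma shows that the right side has norm $o(1)$. Together with \eqref{eq:plus}, the merged batch is within $o(1)$ of $P$. Finally, $P$ consists of a Poisson number of copies of the desired state, with mean $2d^2$. This number lies in $[d^2,3d^2]$ with probability $1-o(1)$.
\end{proof}

We can now hide the clique in a mixture.

\begin{theorem}[Restatement of Theorem~\ref{thm:hard}]
Fix $0<\beta\le1/2$ and $c,C>0$. If an efficient algorithm learns $\Mix$ for $k=\lceil r^\beta\rceil$ from $N=O(rk^{2-c}(n/\eps)^C)$ copies, then Conjecture~\ref{conj:pc} is false.
\end{theorem}
\begin{proof}
Choose $0<\gamma<1/4$ with $4\gamma C<c/2$. We find a planted clique $K$ of size $\kappa=\lceil d^{1/2-\gamma}\rceil$. Set
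\[
r=2\lceil d^{1/(2\beta)}\rceil,\quad b=\lfloor r/(2d)\rfloor\ge1,\quad n=\lceil\log_2(bd)\rceil,\quad\eps=d^{-4\gamma},\quad\theta=\vartheta\mu/\sqrt d.
\]
Then $\kappa\le k=\Theta(\sqrt d)$ and $N=o(bd^2)$, and the learner runs in time $\poly(d)$. Apply Lemma~\ref{lem:gauss}, and run Algorithm~\ref{alg:round} independently on each of the $R$ matrices. We show that each vote is correct with probability at least $2/3-o(1)$.

\begin{algorithm}[ht]
\caption{One Round of the Reduction}\label{alg:round}
\begin{algorithmic}[1]
\State \textbf{Input:} $Y=\mu\off(1_K)+Z$.
\State Choose a uniform slot $(i^*,j^*)\in[b]\times[d]$ and a uniform signed permutation matrix $Q$, with underlying permutation $\pi$.
\State For every other slot $(i,j)$, choose a uniform $v_{ij}\in\{0,\pm1\}^d$ with $\kappa$ nonzero entries.
\State Apply Lemma~\ref{lem:sim} to $QYQ^{\mathsf T}+\mu\sum_{j\ne j^*}\off(v_{i^*j})$, obtaining $d^2$ registers.
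\State Prepare $N$ registers in $\bigoplus_{i=1}^b\mathbb C^d$, choosing a uniform block $i$ for each. If $i=i^*$, use the next register from the previous step. Otherwise prepare $(I+\theta\sum_j\off(v_{ij}))/d$. Abort if the registers run out or this matrix is not a state.
\State Run the learner, and let $\hat\rho$ be its output restricted to these $bd$ coordinates.
\State Obtain $\hat\Delta$ by clipping the eigenvalues of $(bd\hat\rho-I)/\theta$ to $[-\sqrt d,\sqrt d]$.
\State \emph{Mark} each triple $(i,x',y')$ with $x'\ne y'$ and $|\hat\Delta_{(i,x'),(i,y')}|\ge1/2$.
\State For each $x\ne y$, vote that $\{x,y\}\subseteq K$ exactly when $(i^*,\pi(x),\pi(y))$ is marked.
\end{algorithmic}
\end{algorithm}

\emph{The state.} Put $v_{i^*j^*}=Q1_K$. The array $(v_{ij})$ then consists of independent uniform vectors, and it is independent of $(i^*,j^*)$. Let
\[
V_i=\sum_jv_{ij}v_{ij}^{\mathsf T},\qquad\Delta_i=V_i-\diag V_i,\qquad\Delta=\bigoplus_i\Delta_i,\qquad\rho=\frac{I+\theta\Delta}{bd}.
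\]
Each summand of $V_i$ has norm $\kappa$, and $\E V_i=\kappa I$. The matrix Chernoff bound \cite{Tro} gives $\Pr[\|V_i\|\ge t\kappa]\le d(e/t)^t$ for $t\ge e$. Taking $t=\sqrt d/\kappa$, with probability $1-o(1)$ we have $\|V_i\|\le\sqrt d$ for every $i$. Call such an array \emph{good}.

For a good array, $0\preceq\diag V_i\preceq\sqrt d\,I$ and $\|\Delta_i\|\le\sqrt d$. In the decomposition
\[
I+\theta\Delta_i=\theta V_i+(I-\theta\diag V_i),
\]
the last term is diagonal and nonnegative. Thus $\rho$ is a mixture of $bd$ states that are $\kappa$-sparse and $bd$ basis states. In particular, $\rho\in\Mix$.

The matrix passed to Lemma~\ref{lem:sim} is $\mu\Delta_{i^*}+QZQ^{\mathsf T}$. Given $Q$, the slot and the array, its noise term is GUE. Block $i^*$ is chosen $N/b=o(d^2)$ times in expectation, so the registers run out with probability $o(1)$. At a cost of $o(1)$ in probability, we may therefore assume that the learner receives exactly $\rho^{\otimes N}$ whenever the array is good. Call the round \emph{successful} if the array is good and the learner has error at most $\eps$. This has probability at least $2/3-o(1)$.

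\emph{The marks.} Clipping is the Frobenius projection onto a convex set that contains $\Delta$. In a successful round, this gives
\[
\|\hat\Delta-\Delta\|_F^2\le\frac{bd}{\theta}\Tr\big[(\hat\Delta-\Delta)(\hat\rho-\rho)\big]\le\frac{bd}{\theta}\cdot2\sqrt d\cdot2\eps=O(bd^{2-3\gamma}\ln^2d)=o(bd\kappa^2).
\]
The entries of $\Delta$ are integers, and at most $bd\kappa^2$ of them are nonzero. So only $o(bd\kappa^2)$ nonzero entries are unmarked, and at most $2bd\kappa^2$ triples are marked.

\emph{The votes.} Condition on the array and the learner's output. The slot $(i^*,j^*)$ is still uniform, and $\pi$ is uniform among the permutations that send $K$ onto the support of $v_{i^*j^*}$. Fix $x\ne y$, and call $(i^*,\pi(x),\pi(y))$ the \emph{selected} triple. There are three cases.
\begin{enumerate}
\item \emph{Both vertices lie in $K$.} Before conditioning, the probability that a second support in block $i^*$ contains both $\pi(x)$ and $\pi(y)$ is at most $d(\kappa/d)^2=o(1)$. A triple covered by exactly one support is a nonzero entry of $\Delta$, and it is selected with conditional probability $1/(bd\kappa(\kappa-1))$. So the round is successful and the selected triple is unmarked with probability $o(1)$.
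\item \emph{Exactly one lies in $K$.} In a good array, each index lies in at most $\sqrt d$ supports of its block. Each triple is therefore selected with conditional probability at most $\sqrt d/(bd\kappa(d-\kappa))$. In a successful round, the selected triple is marked with probability $O(\kappa/\sqrt d)=o(1)$.
\item \emph{Neither lies in $K$.} Each triple is selected with conditional probability $O(1/(bd^2))$. In a successful round, the selected triple is marked with probability $O(\kappa^2/d)=o(1)$.
\end{enumerate}
Each vote is thus correct with probability at least $2/3-o(1)$. Given $K$, the rounds are independent, so the majority vote on a pair is wrong with probability $e^{-\Omega(\ln^2d)}$. A union bound over the pairs shows that we recover $K$ with probability $1-o(1)$.
\end{proof}

\appendix
\begin{center}{\LARGE\textbf{Appendix}}\end{center}

\noindent The next two sections prove Theorem~\ref{thm:stat}. A state lies in $\Mix$ exactly when it equals $AA^\dagger$ for a matrix $A$ with $\|A\|_F=1$ and at most $r$ columns, each $k$-sparse. Viewing two such matrices as purifications gives
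\begin{equation}\label{eq:pur}
\tfrac12\big\|(AA^\dagger)^{\otimes N}-(A'A'^\dagger)^{\otimes N}\big\|_1\le\sqrt{1-|\Tr A^\dagger A'|^{2N}}\le\sqrt N\,\|A-A'\|_F.
\end{equation}

\section{Lower Bounds}
For $k>r$, the class contains every rank-$r$ state on $\mathbb C^k$. Learning these to a sufficiently small trace distance $\eps$ takes $\Omega(rk/\eps^2)$ copies \cite{SSW}. For $k\le r$ we use Assouad's method, in a form suited to adaptive protocols as in \cite{ACST}.

\begin{proposition}
Let $2\le k\le r\le2^n$, and let $\eps$ be below an absolute constant. Learning $\Mix$ requires $\Omega(rk/\eps^2)$ copies. With adaptive single-copy measurements it requires $\Omega(r^2k/\eps^2)$ copies.
\end{proposition}
\begin{proof}
\emph{The family.} Set $m=\lfloor r/2\rfloor$, $w=\lfloor k/2\rfloor$ and $\ell=\lfloor m/w\rfloor$, so that $m/2\le w\ell\le m$. Use distinct basis vectors $\ket y$ for $y\in[m]$ and $\ket x$ for $x\in[w]\times[\ell]$. We draw a random matrix $B=(B_{xy})$ as follows. Each column splits into $w$ \emph{cells} of $\ell$ entries. Independently, each cell is empty with probability $1/2$. Otherwise it has a single nonzero entry $\pm1$, with uniform position and sign. Let $\deg x$ count the nonzero entries in row $x$, and note that $\E\deg x=m/(2\ell)\le w$.

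Let $a>0$ satisfy $a^2w\le0.01$. Let $A$ have the columns
\[
\ket{A_y}=\ket y+a\sum_xB_{xy}\ket x\quad\text{for each }y,\qquad\sqrt{1+(1-a^2\deg x)_+}\,\ket x\quad\text{for each }x.
\]
Then $t=\|A\|_F^2\in[m,4m]$, and $\rho_B=AA^\dagger/t$ lies in $\Mix$.

A \emph{move} $(x,y,\pm)$ sets $B_{xy}=\pm1$. There are at least $m^2$ moves. A move is \emph{allowed} at $B$ if its cell is empty and $a^2(\deg x+1)\le1$. Let primes denote the result of an allowed move. The two changes to the coefficient of $\ket x\!\bra x$ cancel, so
\[
A'A'^\dagger-AA^\dagger=\pm a(\ket x\!\bra{A_y}+\ket{A_y}\!\bra x),\qquad t'=t,\qquad\|A-A'\|_F^2\le2a^2.
\]

\emph{Moves are hard to notice.} Let $\mathsf P_B$ be the law of the learner's transcript on $N$ copies of $\rho_B$. By \eqref{eq:pur}, an allowed move changes $\mathsf P_B$ by at most $\sqrt{2Na^2/m}$ in total variation.

Now consider a single-copy measurement. Restrict it to our basis vectors and refine it to rank-one elements $\ket\phi\!\bra\phi$, so that $\sum_\phi\|\phi\|^2\le2m$. With $u=A^\dagger\phi$, the outcome $\phi$ has probability $p(\phi)=\|u\|^2/t$. An allowed move changes this by at most $2a|\phi_x||u_y|/t$. Since $|\phi_x|^2+|u_y|^2\le\|u\|^2$, we have $|p'-p|\le ap\le p/2$. Summing over allowed moves,
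\[
\sum_{\text{moves}}\mathrm{KL}(p\|p')\le\sum_{\text{moves}}\sum_{\phi:\,u\ne0}\frac{(p-p')^2}{p'}\le\sum_{\phi:\,u\ne0}\sum_{x,y}\frac{16a^2|\phi_x|^2|u_y|^2}{t\|u\|^2}\le32a^2.
\]
In the chain rule for $\mathrm{KL}(\mathsf P_B\|\mathsf P_{B'})$, the history is drawn from $\mathsf P_B$ for every move. So adaptive single-copy learners satisfy $\sum_{\text{moves}}\mathrm{KL}(\mathsf P_B\|\mathsf P_{B'})\le32Na^2$.

Choose a uniform move, and draw $B$ conditioned on its cell being empty, an event of probability $1/2$. Given the cell, $B'$ has the prior law conditioned on that cell being nonempty. By Markov's inequality, the move is disallowed with probability at most $a^2(w+1)\le0.02$. For single-copy learners, Pinsker's inequality bounds the average total variation from allowed moves by $\sqrt{32Na^2/m^2}$.

Suppose that $N\le c_0m/a^2$, or that $N\le c_0m^2/a^2$ and the learner is single-copy, where $c_0$ is a small constant. Then, on average over cells, the transcript laws given ``empty'' and given ``nonempty'' are within total variation $0.1$.

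\emph{From testing to learning.} Draw $\tilde B$ independently from the posterior given the transcript. If the two laws for a cell are at total variation $\nu$, then $B$ and $\tilde B$ disagree on its emptiness with probability at least $(1-\nu)/2$. The expected fraction of such cells is at least $0.45$. So with probability at least $0.35$, this fraction is at least $0.1$. In that case $J=B/t-\tilde B/\tilde t$ satisfies $\|J\|_F^2=\Omega(w/m)$.

The random signs give $\E\Tr(BB^{\mathsf T})^2\le\sum_x\E(\deg x)^2+mw^2=O(mw^2)$. So with probability at least $0.9$, the Schatten $4$-norm satisfies $\|J\|_4^2=O(w/m^{3/2})$. The matrix $aJ$ is a block of $\rho_B-\rho_{\tilde B}$. When both events hold, H\"older's inequality gives
\[
\|\rho_B-\rho_{\tilde B}\|_1\ge a\|J\|_1\ge a\|J\|_F^3/\|J\|_4^2\ge c_1a\sqrt w
\]
for an absolute constant $c_1>0$. This happens with probability at least $0.25$.

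By repeating the learner and choosing an estimate close to most of the others, we may assume success probability $0.9$, at constant cost in $N$ and $\eps$. Its output is then within trace distance $\eps$ of both $\rho_B$ and $\rho_{\tilde B}$ with probability at least $0.8$. Hence $c_1a\sqrt w\le4\eps$. The choice $a=5\eps/(c_1\sqrt w)$ contradicts this, and it is admissible for small $\eps$. Thus $N=\Omega(mw/\eps^2)$ in general, and $N=\Omega(m^2w/\eps^2)$ for single-copy learners.
\end{proof}

\section{Upper Bounds with Unlimited Time}
We need to identify a state from a finite list approximately, a task studied by Chung and Lin \cite{ChungLin}. The proof below combines the information argument of Yang and Barron \cite{YB} with the minimax argument of Harrow and Winter \cite{HW}.

\begin{lemma}[Learning from a list]\label{lem:list}
For any states $\rho_1,\dots,\rho_M$, there is a measurement on $N$ copies whose outcome $y$ satisfies $\E\big(\frac12\|\rho_y-\rho_x\|_1\big)^2\le2\ln M/N$ on every input $\rho_x^{\otimes N}$.
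\end{lemma}
\begin{proof}
The squared trace distance is at most $2(1-\Tr\sqrt{\rho_x}\sqrt{\rho_y})$. By the minimax theorem, it suffices to achieve $\E\Tr\sqrt{\rho_x}\sqrt{\rho_y}\ge1-\ln M/N$ when $x$ has an arbitrary known prior $p$. By continuity and compactness of the set of measurements, we may assume that every $p_x>0$ and that every $\rho_x$ has full rank.

Let $X$ be the label and $B_1,B_2,\dots$ the copies. By the chain rule, some $0\le t<N$ has $\iota:=I(X:B_{t+1}\mid B_1\cdots B_t)\le\ln M/N$. Put
\[
\sigma_x=p_x\rho_x^{\otimes t},\qquad G=\sum_x\sigma_x,\qquad\Omega=\sum_x\sigma_x\otimes\rho_x,\qquad\Gamma=\sqrt G\otimes I.
\]
Then
\[
-\iota/2=\sum_x\Tr\big[(\sigma_x\otimes\rho_x)\big(\ln\sqrt\Omega-\ln\Gamma-I\otimes\ln\sqrt{\rho_x}\big)\big].
\]
Apply the Gibbs inequality $e^{\Tr\omega H}\le\Tr e^{\ln\omega+H}$ to the state $\omega=\bigoplus_x\sigma_x\otimes\rho_x$. This gives
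\[
e^{-\iota/2}\le\sum_x\Tr\exp\big(\ln(\sigma_x\otimes\sqrt{\rho_x})-\ln\Gamma+\ln\sqrt\Omega\big).
\]
Lieb's triple matrix inequality \cite{Lieb} states that positive definite matrices satisfy
\[
\Tr e^{\ln U-\ln\Gamma+\ln V}\le\int_0^\infty\Tr\big[U(\Gamma+u)^{-1}V(\Gamma+u)^{-1}\big]\,du.
\]
Let $Y=\sum_x\sigma_x\otimes\sqrt{\rho_x}$. Since $\|\sqrt\Omega\|_F=1$, we obtain
\[
e^{-\iota/2}\le\Big\|\int_0^\infty(\Gamma+u)^{-1}Y(\Gamma+u)^{-1}du\Big\|_F\le\|\Gamma^{-1/2}Y\Gamma^{-1/2}\|_F.
\]
The last step holds entry by entry in an eigenbasis of $\Gamma$, because $\int_0^\infty\frac{du}{(a+u)(b+u)}\le(ab)^{-1/2}$. Squaring gives
\[
1-\iota\le e^{-\iota}\le\sum_{x,y}\Tr\big(G^{-1/2}\sigma_yG^{-1/2}\sigma_x\big)\Tr\sqrt{\rho_x}\sqrt{\rho_y}.
\]
The right side is the value achieved by the pretty good measurement $\{G^{-1/2}\sigma_yG^{-1/2}\}_y$ on $t$ copies.
\end{proof}

\begin{proposition}
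$\Mix$ can be learned from $O(rk\log(rk/\eps)/\eps^2)$ copies, and from $O(r^2k\log(rk/\eps)/\eps^2)$ copies with single-copy measurements.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:pre}, assume that the dimension is $d\le rk$. The admissible factors $A$ lie on at most $d^{rk}$ unit spheres, each in real dimension at most $2rk$. They therefore have an $\eta$-net in Frobenius norm of size $M$, with $\ln M\le rk\ln(9d/\eta^2)$.

For the first bound take $\eta=0.01/\sqrt N$. By \eqref{eq:pur}, replacing $\rho$ by its nearest net point changes the input by at most $0.01$ in trace distance. Some $N=O(rk\log(rk/\eps)/\eps^2)$ satisfies $\eta\le\eps$ and $2\ln M/N\le\eps^2/100$. Lemma~\ref{lem:list} and Markov's inequality then give error at most $2\eps$ with probability $0.98$.

For the second bound take $\eta=\eps$. For each pair of net states, the projector onto the positive part of their difference has rank at most $r$. Random Clifford measurements estimate the expectations of $M^2$ such projectors to within $\eps$, with probability $0.99$, from $O(r\log(2M)/\eps^2)$ single copies \cite{HKP}. Output the net state whose largest disagreement with these estimates is smallest. The net point nearest to $\rho$ disagrees by at most $2\eps$. So the output is within trace distance $4\eps$ of that point, and within $5\eps$ of $\rho$.
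\end{proof}

\section{Classical Preprocessing}
As in \cite{Sen}, we begin by sampling the support.

\begin{lemma}[Restricting to a subspace]\label{lem:pre}
Let $0<\eps\le1/2$.
\begin{enumerate}
\item If a projector $\Pi$ has $\Tr\Pi\rho\ge1-\eps^2$, then $\rho'=\Pi\rho\Pi/\Tr\Pi\rho$ is within trace distance $\eps$ of $\rho$. With probability $0.99$, projecting $O(N)$ copies of $\rho$ yields $N$ copies of $\rho'$.
\item Suppose $\rho$ lies on at most $s$ basis states. With probability $0.99$, measuring $\lceil100s/\eps^2\rceil$ copies finds such a projector onto at most $s$ basis states. The state $\rho'$ has no more nonzero entries than $\rho$, and it lies in $\Mix$ whenever $\rho$ does.
\end{enumerate}
\end{lemma}
\begin{proof}
Applying $\Pi$ to a purification of $\rho$ and normalizing gives a purification of $\rho'$. The squared overlap of the two purifications is $\Tr\Pi\rho$, which proves the distance bound. Each projection succeeds independently with probability at least $3/4$, which gives the copy count.

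For the second claim, let $\Pi$ project onto the strings seen in $N_0$ computational basis measurements. The expected missing mass is $\sum_xp_x(1-p_x)^{N_0}\le s/N_0$, and Markov's inequality applies. Deleting coordinates creates no new nonzero entries or amplitudes. The $d\le s$ observed strings can be relabeled $1,\dots,d$ by a reversible circuit of size $\poly(n,s)$.
\end{proof}

\end{document}
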